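\documentclass[a4paper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\sca}[2]{\langle #1 , #2 \rangle}
\newcommand{\av}[1]{\mathcal{E}\left[ #1 \right]}
\newcommand{\pkm}{\phi_{KM}}
\newcommand{\pfl}{\phi_{FL}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sav}{sav}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\setkomafont{paragraph}{\normalfont\itshape}
\allowdisplaybreaks

\begin{document}

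\begin{center}
	{\LARGE \textbf{Facility Location and $K$-Means Are PLS-Hard to Approximate Even When Single-Swap Is Exact}}
	\bigskip

	Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
	Finding a local optimum of single-swap is PLS-complete for unweighted metric facility location and $K$-Means \cite{brauer17b}.
	We show that it is PLS-hard even to come close to the \emph{cost} of a local optimum.
	This holds on instances where every local optimum is global and where every solution has a short improving path to an optimum.
	Up to any $\eta>0$, we obtain the classical NP-hardness factors of unrestricted instances: $1.463\ldots$ for metric facility location with uniform opening cost, and $1+2/e$ and $1+8/e$ for metric $K$-Median and metric $K$-Means with given candidate centers.
	For Euclidean discrete $K$-Means on $n$ points we obtain some constant factor larger than $1$, in $O(\log n)$ dimensions.
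	All clients are unweighted, and distances are rationals with polynomially many bits.
\end{abstract}

\section{Introduction}

The local optima of the single-swap heuristic are constant factor approximations for metric facility location, $K$-Median and $K$-Means \cite{arya04,kanungo04}.
Computing one of them is hard.
Brauer proved tight PLS-completeness for weighted metric facility location and discrete $K$-Means \cite{brauer17a}, and later removed the weights by moving them into the distances \cite{brauer17b}.
Related results are known for $p$-median \cite{alekseeva08} and for the Hartigan--Wong method \cite{manthey24}.

A user of the heuristic wants a cheap solution, and to such a user the instances of \cite{brauer17b} are harmless.
Any solution which opens one facility per variable is within a factor $1+O(1/n)$ of the optimum.
So it could be that polynomial time always suffices to get close to the cost of the worst local optimum of the given instance.
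The usual remedy of accepting only large improvements \cite{arya04,orlin04} does not settle this.
It nearly preserves the worst-case ratio of single-swap, but it promises nothing more on instances where single-swap does better than that ratio.

We show that polynomial time cannot keep up with single-swap unless $\mathrm{PLS}=\mathrm{FP}$.
This remains true if we exclude both familiar obstacles to local search, namely bad local optima and exponentially distant ones.

\begin{definition}\label{def:benign}
	An instance with $n$ points (clients and facilities) is \emph{benign} if from every feasible solution some sequence of at most $n$ strictly improving single-swap steps leads to a global optimum.
\end{definition}

On a benign instance every local optimum is global.
Hence single-swap is an exact algorithm for every initial solution and every pivoting rule, and so is multi-swap.
Let $\rho_*=0.463\ldots$ solve $\ln(2/\rho)=1+\rho$, and let $\alpha_*=1+\rho_*$.

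\begin{theorem}\label{thm:main}
	There is a constant $\delta>0$ such that, for every fixed $\eta>0$, it is PLS-hard to approximate benign instances of
	\begin{enumerate}
		\item unweighted metric facility location with uniform opening cost within $\alpha_*-\eta$,
		\item unweighted metric $K$-Median within $1+2/e-\eta$ and unweighted metric $K$-Means within $1+8/e-\eta$, both with a given set of candidate centers,
		\item weighted maximum $K$-coverage within $1-1/e+\eta$,
		\item unweighted discrete $K$-Means on $n$ points in $\R^{O(\log n)}$ within $1+\delta$.
	\end{enumerate}
\end{theorem}

The factors in the first three parts are the NP-hardness factors for unrestricted instances \cite{feige98,guha99,jain02}.
The coverage factor is attained by the greedy algorithm \cite{nemhauser78}.
Recent preprints attain $\alpha_*$ for facility location \cite{hajiaghayi26} and $1+2/e+\eta$ for $K$-Median \cite{openai26}.
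Our proofs do not use these algorithms, but they show that those three bounds are optimal: approximating the worst local optimum has the same threshold as approximating the global one.
PLS is also the right class, since one local optimum solves a benign instance exactly.
Finally, distances with many bits are unavoidable, because single-swap takes polynomial time if all costs are polynomially bounded integers.

The approximation of the worst local optimum was introduced by Klauck \cite{klauck96}.
He proved hardness for problems such as $0$-$1$ programming and the general travelling salesman problem, whose global optima cannot be approximated either.
Clustering instances whose local optima are global arise from perturbation stability \cite{cohenaddad17}, and for stable instances in doubling metrics multi-swap converges in polynomial time \cite{friggstad19}.
Theorem~\ref{thm:main} shows that such results cannot follow from the absence of bad local optima alone.
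We are not aware of earlier published hardness of approximation for these problems on instances without bad local optima.

Our instances let local search solve a PLS-complete problem at a tiny scale, as in \cite{brauer17b}, and then copy a probabilistically checkable proof of the solution into Feige's set system \cite{feige98}, where it determines a constant fraction of the cost.
The difficulty is that wrong proofs can be bad local optima.
To rewrite a proof we have to switch its clients off.
Its facilities are then idle, so single-swap closes them or moves them away, and additional clients that hold them in place would dilute the gap.
We solve this by letting every facility work in many \emph{layers} at once, each holding its own proof.
Every facility also carries a \emph{joker}, which serves a thin slice of one layer for free.
The jokers gather in the worst layer, which can then be rewritten while all facilities remain useful in the other layers.

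\section{Preliminaries and Notation}

Let $C$ be a set of clients, $F$ a set of facilities and $d$ a metric on $C\cup F$.
We write $d(c,O)=\min_{o\in O}d(c,o)$.
\textsc{Metric Uncapacitated Facility Location} (MUFL) with uniform opening cost $f$ asks for a nonempty $O\subseteq F$ minimizing
\[ \pfl(O)=\sum_{c\in C}d(c,O)+f\abs{O} \ . \]
Metric $K$-Median and metric $K$-Means minimize $\sum_c d(c,O)$ and $\sum_c d(c,O)^2$ over all $O\subseteq F$ with $\abs O=K$.
\textsc{Discrete $K$-Means} (DKM) is the case $F=C\subset\R^D$, with cost
\[ \pkm(O)=\sum_{c\in C}\min_{o\in O}\norm{c-o}^2 \ . \]
In maximum $K$-coverage we choose $K$ sets (facilities) from a list so as to cover elements (clients) of maximum total weight.
A single-swap step exchanges an open facility for a closed one.
In MUFL it may also just open or just close one facility.

An instance $(B,w)$ of SAT/Flip is a set of clauses with two literals each and positive integer weights.
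An assignment is locally optimal if no flip of one variable increases the satisfied weight.

\begin{theorem}[\cite{schaeffer91}]
	{\normalfont SAT/Flip} is PLS-complete.
\end{theorem}

We say that approximating benign instances within $\alpha$ is \emph{PLS-hard} if there are polynomial-time functions $\Phi$ and $\Psi$ such that $\Phi(B,w)$ is always benign, and $\Psi$ maps every $\alpha$-approximate solution of $\Phi(B,w)$ to a local optimum of $(B,w)$.
Such a pair is in particular a PLS-reduction \cite{johnson88}.
Our reductions are not tight, since improving paths to an optimum are short by design.

We use the PCP theorem \cite{arora98} in its standard witness-preserving form.

\begin{theorem}\label{thm:pcp}
	There are a constant $\gamma\in(0,1)$ and polynomial-time algorithms which
	\begin{enumerate}
		\item map a Boolean circuit $\Gamma$ to a CNF formula $\psi$ in which every clause has three distinct variables and every variable occurs in exactly five clauses,
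		\item map every input accepted by $\Gamma$ to an assignment satisfying $\psi$, and
		\item map every assignment violating at most a $\gamma$ fraction of the clauses of $\psi$ to an input accepted by $\Gamma$.
	\end{enumerate}
\end{theorem}

This form is obtained by applying a PCP of proximity \cite{bensasson06} to the circuit accepting the encodings of the inputs accepted by $\Gamma$, under a code that efficiently corrects a constant fraction of errors.
The regular structure comes from the reductions of \cite{papadimitriou91} and \cite{feige98}, which translate assignments in both directions.

From now on we fix $(B,w)$, let $\Gamma$ accept exactly its local optima, and let $\psi$ be the resulting formula.
Since a local optimum exists, $\psi$ is satisfiable.
Let $M$ be its number of clauses.
After replacing $\psi$ by disjoint copies of itself, we may assume that $M$ exceeds the encoding length of $(B,w)$ and any constant we need.

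\section{A Set System and a Controller}

All our reductions use the following two tools.
Fix a rational constant $0<\epsilon\le 1/20$.

\subsection{The Set System}

For a constant $t$, let $k=M^t$ and identify $[k]$ with the set of $t$-tuples $A=(A_1,\dots,A_t)$ of clauses of $\psi$.
A \emph{label} is a pair $(A,\sigma)$, where $\sigma=(\sigma_1,\dots,\sigma_t)$ and $\sigma_s$ is one of the seven assignments to the variables of $A_s$ that satisfy $A_s$.
An assignment $a$ satisfying $\psi$ induces a label $(A,a|_A)$ for every $A$.

\begin{lemma}\label{lem:sets}
	For every sufficiently large constant $t$ we can construct in polynomial time a set $U$ with $\abs U\ge k^2$ and a subset $S(\lambda)\subseteq U$ for each label $\lambda$, such that the following holds.
	\begin{enumerate}
		\item Every set has size $\abs U/k$, and every element lies in $O(1)$ sets.
		\item If $a$ satisfies $\psi$, then the $k$ sets $S(A,a|_A)$ partition $U$.
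		\item A polynomial-time algorithm, given at most $\beta k$ labels with $\beta\le5$ whose sets leave fewer than $(e^{-\beta}-\epsilon)\abs U$ elements uncovered, returns a local optimum of $(B,w)$.
	\end{enumerate}
\end{lemma}

This is essentially Feige's theorem \cite{feige98}.
We include a proof because we need the algorithm in the third part.
It replaces parallel repetition by a direct argument in the style of Feige and Kilian \cite{feige00}.

\begin{proof}
	Choose $h\ge2$ with $25(1-\gamma/4)^h<\epsilon$ and let $t\ge2h$.
	A \emph{probe} of length $i\le h$ is a sequence $P=((s_1,v_1),\dots,(s_i,v_i))$ of distinct positions $s_j\in[t]$ and variables $v_j$ of $\psi$.
	Let $\cA(P)$ be the set of tuples $A$ such that $v_j$ occurs in $A_{s_j}$ for all $j$.
	For a label $(A,\sigma)$ with $A\in\cA(P)$ we put $\sigma(P)=(\sigma_{s_j}(v_j))_{j\le i}\in\{0,1\}^i$.
	We have $\abs{\cA(P)}=5^iM^{t-i}$, and every tuple lies in $\cA(P)$ for equally many probes of length $i$.
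	Thus a uniform $A\in\cA(P)$ for a uniform $P$ is a uniform tuple.

	Let $U$ consist of all pairs $(P,y)$ of a probe of length $h$ and a function $y:\{0,1\}^h\to\cA(P)$, and let
	\[ S(A,\sigma)=\{(P,y) : A\in\cA(P),\ y(\sigma(P))=A\} \ . \]
	Then $\abs U\ge M^{4(t-h)}\ge k^2$.
	Each set contains a fraction $(\abs{\cA(P)}/k)/\abs{\cA(P)}=1/k$ of $U$, and each element lies in at most $2^h7^t$ sets.
	An element $(P,y)$ lies in $S(A,a|_A)$ exactly for $A=y(a(v_1),\dots,a(v_h))$.
	This proves the first two parts.

	\paragraph{Step 1: Many collisions.}
	Let $\Lambda(A)$ be the list of all $\sigma$ for which $(A,\sigma)$ is a given label.
	For $P$ of length $h$ and $\alpha\in\{0,1\}^h$, let $\nu(P,\alpha)$ be the fraction of $A\in\cA(P)$ having some $\sigma\in\Lambda(A)$ with $\sigma(P)=\alpha$.
	Note that $\E_P\sum_\alpha\nu\le\beta$.
	Using $0\le e^{-x}-(1-x)\le x^2/2$ on $[0,1]$ and Jensen's inequality, the uncovered fraction of $U$ is
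	\[ \E_P\prod_\alpha(1-\nu)\ \ge\ \E_P\Big[e^{-\sum_\alpha\nu}-\frac12\sum_\alpha\nu^2\Big]\ \ge\ e^{-\beta}-\frac12\E_P\sum_\alpha\nu^2 \ . \]
	Hence $\E_P\sum_\alpha\nu^2>2\epsilon$.
	We now empty all lists longer than $Z=10\cdot2^h/\epsilon$.
	This affects at most a $5/Z$ fraction of the tuples, so $\E_P\sum_\alpha\nu^2$ drops by at most $2^{h+1}\cdot5/Z=\epsilon$.

	For a probe $P$ of length $i\le h$, a string $\alpha\in\{0,1\}^i$ and $A\in\cA(P)$, let $n_{P,\alpha}(A)$ be the number of $\sigma\in\Lambda(A)$ with $\sigma(P)=\alpha$.
	Let $\mu=\mu(P,\alpha)$ be its mean over $\cA(P)$, and let $p_i=\E_P\sum_\alpha\mu^2$.
	We have $p_0\le25$, and $p_h>\epsilon$ because $\mu\ge\nu$.
	By the choice of $h$, some $i<h$ satisfies $p_{i+1}\ge(1-\gamma/4)p_i$.
	Fix the largest such $i$.
	Then also $p_{i+1}\ge p_h>\epsilon$.

	\paragraph{Step 2: One more answer is almost determined.}
	Let $P$ be a uniform probe of length $i$ and $s$ a uniform position not used by $P$.
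	We abbreviate $\E_{P,s}\sum_\alpha[\,\cdot\,]$ by $\av{\,\cdot\,}$.
	For a clause $c$, let $\mu_c$ be the mean of $n_{P,\alpha}$ conditioned on $A_s=c$.
	For a variable $v$ and a bit $b$, let $\mu_{v,b}$ be the value of $\mu$ for $P$ extended by $(s,v)$ and $\alpha$ extended by $b$.
	Then $\mu_v=\mu_{v,0}+\mu_{v,1}$ is the average of $\mu_c$ over the five clauses containing $v$, and $\E_v\mu_v=\E_c\mu_c=\mu$.

	The entries of a uniform $A\in\cA(P)$ are independent.
	So the functions $A\mapsto\mu_{A_s}-\mu$, for the different unused positions $s$, are projections of $n_{P,\alpha}$ onto pairwise orthogonal subspaces.
	Bessel's inequality gives $\sum_s\E_c(\mu_c-\mu)^2\le\E_A\, n_{P,\alpha}(A)^2$.
	Since $\sum_\alpha n_{P,\alpha}(A)^2\le Z^2$, we obtain with $\tau=Z^2/(t-h)$ that
	\begin{equation}\label{eq:var}
		\av{\E_v(\mu_v-\mu)^2}\le\av{\E_c(\mu_c-\mu)^2}\le\tau \ .
	\end{equation}
	Therefore $p_{i+1}+\av{\E_v\,2\mu_{v,0}\mu_{v,1}}=\av{\E_v\,\mu_v^2}\le p_i+\tau$.
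	This yields
	\begin{equation}\label{eq:det}
		p_i\ge\epsilon-\tau \qquad\text{and}\qquad \av{\E_v\,2\mu_{v,0}\mu_{v,1}}\le\gamma p_i/4+\tau \ .
	\end{equation}

	\paragraph{Step 3: Decoding.}
	For each triple $(P,\alpha,s)$, assign to every variable $v$ a bit $b$ maximizing $\mu_{v,b}$.
	Let $x$ be the fraction of clauses violated by this assignment, and let $m_v=\min_b\mu_{v,b}$.
	If $c$ is violated, then every assignment satisfying $c$ differs from ours on one of its three variables.
	Thus $\E_c[\mu_c\cdot\mathbf 1(c\text{ violated})]\le3\E_v m_v$.
	We also have $\mu\, m_v\le2\mu_{v,0}\mu_{v,1}+\mu\abs{\mu_v-\mu}$, because $\mu_vm_v\le2\mu_{v,0}\mu_{v,1}$ and because $m_v\le\mu$ whenever $\mu_v<\mu$.
	Together,
	\[ \mu^2x\ \le\ 3\E_v\,2\mu_{v,0}\mu_{v,1}+3\mu\,\E_v\abs{\mu_v-\mu}+\mu\,\E_c\abs{\mu_c-\mu} \ . \]
	By \eqref{eq:var}, \eqref{eq:det} and Cauchy--Schwarz,
	\[ \av{\mu^2x}\ \le\ \tfrac34\gamma p_i+3\tau+4\sqrt{p_i\tau}\ \le\ \gamma p_i\ =\ \gamma\,\av{\mu^2} \ , \]
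	provided that $t$ is large enough in terms of $\epsilon$ and $\gamma$, so that also $p_i\ge\epsilon/2$.
	Hence some triple has $x\le\gamma$.
	The algorithm tries all $i$ and all of the polynomially many triples, and applies Theorem~\ref{thm:pcp}.
\end{proof}

\subsection{The Controller}

The second tool is a formula on which local search finds a satisfying assignment of $\psi$.
Evaluating a circuit by geometrically decreasing weights is a standard device \cite{krentel90,schaeffer91}.
We add a switch which gives all local optima the same cost, and a parity bit which creates short paths.

\begin{lemma}\label{lem:control}
	We can construct in polynomial time a CNF formula with positive integer weights and at most four literals per clause, whose variables $y_1,\dots,y_N$ include those of $\psi$, and whose violated weight $\kappa(y)$ has the following properties.
	\begin{enumerate}
		\item If $\kappa(y)=0$, then $y$ satisfies $\psi$.
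		\item From every $y$, some sequence of at most $3N$ flips, each decreasing $\kappa$, leads to $\kappa=0$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Build a circuit that reads an assignment $x$ for $(B,w)$ and has one output gate for each variable of $\psi$.
	If $x$ is locally optimal, then it outputs the satisfying assignment from Theorem~\ref{thm:pcp}.
	Otherwise, every output is the parity of $x$.
	Let $g_1,\dots,g_r$ be the gates in topological order.
	We may assume that they have fan-in at most two and that no gate reads an output gate.

	Our variables are $x$, the gates, and a switch $z$.
	We identify the output gates with the variables of $\psi$.
	Let $u(x)$ be the weight of the clauses of $B$ violated by $x$, and let $\mathrm{err}_i\in\{0,1\}$ indicate that $g_i$ is inconsistent with its inputs.
	Set
	\[ \kappa=\begin{cases}
		1+2^ru(x)+\sum_{i=1}^r2^{r-i}\,\mathrm{err}_i & \text{if } z=0\\
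		Q\cdot(\text{number of violated clauses of }\psi) & \text{if } z=1 \ ,
	\end{cases} \]
	where the integer $Q$ exceeds every value of the first line.
	This is a sum of nonnegative terms on at most four variables each, so it is the violated weight of a formula as required.
	The first property is immediate.

	Suppose $\kappa>0$.
	If $z=1$, then flipping $z$ decreases $\kappa$, so let $z=0$.
	Correcting any inconsistent gate decreases $\kappa$, as it can only create errors at later gates.
	Correct all gates in order.
	If $x$ is locally optimal, then $\psi$ is now satisfied.
	Otherwise all outputs equal the parity $b$ of $x$.
	In that case we make a flip that decreases $u(x)$, which also decreases $\kappa$, and correct all gates except for the outputs.
	If the new $x$ is locally optimal, then we correct the outputs as well.
	If it is not, then all outputs are inconsistent, because the parity has changed.
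	We then take any assignment $a$ satisfying $\psi$ and correct exactly those outputs to which $a$ assigns $1-b$.

	In every case $\psi$ is now satisfied, and flipping $z$ decreases $\kappa$ to $0$.
	We used at most $2r+3\le3N$ flips.
\end{proof}

The size of this formula is bounded by a power of $M$ that does not depend on $t$.
We fix $t$ so large that Lemma~\ref{lem:sets} applies and the formula has at most $k/2$ variables and at most $k/2$ clauses.

\section{Facility Location}\label{sec:fl}

We begin with the first part of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:mufl}
	For every fixed $\eta>0$, approximating benign instances of unweighted MUFL within $\alpha_*-\eta$ is PLS-hard, even if the opening cost is uniform and all nonzero distances lie in $[1,3]$.
\end{proposition}

\subsection{Construction of $\Phi$ and $\Psi$}

Let $L=\lceil10/\epsilon\rceil$, $m=\lceil k/2\rceil$ and $H=Lm\abs U$.
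Note that $N\le m$ and $H\ge k^3$.
We call $\ell\in[L]$ a \emph{layer} and $(\ell,j)\in[L]\times[m]$ a \emph{slice} of layer $\ell$.
The set $F$ consists of all tuples
\[ (i,\ b,\ \lambda_1,\dots,\lambda_L,\ J) \]
of an \emph{index} $i\in[5k]$, a \emph{bit} $b$, a label $\lambda_\ell$ for every layer, and a slice $J$, called the \emph{joker}.
Since $L$ is constant, $F$ has polynomial size.

Each client $c$ is given by a set of facilities that \emph{serve} it and by a number $\omega_c\in(0,1]$, its \emph{penalty}.
There are four types of clients.
\begin{enumerate}
	\item A \emph{cover client} for each slice $(\ell,j)$ and each $u\in U$, with penalty $1$.
	It is served by the facilities with $u\in S(\lambda_\ell)$ and by those with joker $(\ell,j)$.
	\item An \emph{index client} for each $i\in[5k]$, with penalty $(5k+1-i)\,\theta$.
	It is served by the facilities with index $i$.
	\item A \emph{control client} for each clause of the formula in Lemma~\ref{lem:control}, whose penalty is $\theta^2$ times the weight of the clause.
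	It is served by the facilities with index $i\le N$ and bit $b$ such that $y_i=b$ satisfies the clause.
	\item A \emph{copy client} for each layer $\ell$, each $j\in\{0,1,\dots,m\}$ and each label $(A,\sigma)$, with penalty $(kL+\ell)\,\theta^3$.
	It is served by
	\begin{itemize}
		\item the facilities with index $A$ and $\lambda_\ell=(A,\sigma)$,
		\item the facilities with index $i\le N$ and bit $b$ such that some $\sigma_s$ assigns $1-b$ to $y_i$, and
		\item if $j\ge1$, the facilities with joker $(\ell,j)$.
	\end{itemize}
\end{enumerate}
Here $\theta=1/(W+1)$, where $W$ is the sum of the integer coefficients of $\theta$, $\theta^2$ and $\theta^3$ over all clients of the last three types.
Let $\pen(O)$ be the total penalty of the clients not served by any facility in $O$.
By the choice of $\theta$, the last three types have total penalty less than $1$.
Moreover, the types are ordered lexicographically: a decrease in the penalty of one type outweighs any change in all later types.

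As in \cite{brauer17b}, the penalties are stored in the distances, so that the clients are unweighted.
For a client $c$ and a facility $o$ we set
\[ d(c,o)=\begin{cases} 2-\omega_c & \text{if $o$ serves $c$}\\ 2+\omega_c & \text{else.}\end{cases} \]
Two distinct clients have distance $2$, and so do two distinct facilities.
Every triangle has a side of length $2$ and two further sides with lengths in $[1,3]$, so $d$ is a metric.
For cover clients these are the distances $1$ and $3$ of \cite{guha99}.
The opening cost is $f=\rho H/k$ for a rational constant $\rho\in[0.46,0.47]$.
This completes $\Phi(B,w)$.

For every nonempty $O\subseteq F$ we have
\begin{equation}\label{eq:cost}
	\sum_{c}d(c,O)=H_1+2\pen(O) \qquad\text{and}\qquad \sum_c d(c,O)^2=H_2+8\pen(O) \ ,
\end{equation}
where $H_1=\sum_c(2-\omega_c)$ and $H_2=\sum_c(2-\omega_c)^2$.
There are $H\ge k^3$ cover clients and $O(k^2)$ other clients.
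Since $M$ is large, we obtain
\begin{equation}\label{eq:base}
	H\le H_1\le H_2\le(1+\epsilon)H-8 \ .
\end{equation}

Given $O$, the function $\Psi$ runs the algorithm of Lemma~\ref{lem:sets} once for each layer $\ell$, on the labels $\lambda_\ell$ of the facilities in $O$.
It returns a local optimum of $(B,w)$ if one of the runs finds one, and an arbitrary assignment otherwise.

\subsection{$\Phi(B,w)$ is Benign}

\begin{definition}
	A set $O\subseteq F$ of size $s$, where $m\le s\le5k$, is \emph{reasonable} if its indices are $1,\dots,s$.
	We then name its facilities by their indices and read the first $N$ bits as an assignment $y$.
	We call a reasonable $O$ \emph{finished} if $\kappa(y)=0$ and, for every $A\le\min\{s,k\}$, all $L$ labels of facility $A$ equal $(A,y|_A)$.
\end{definition}

A finished solution of size $k$ serves all clients except for the index clients with $i>k$.
For the cover clients this is the second part of Lemma~\ref{lem:sets}.
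A copy client for $(A,\sigma)$ is served by facility $A$ if $\sigma=y|_A$, and through one of the bits otherwise.
Hence all finished solutions of size $k$ have the same penalty, which is less than $1$.

\begin{lemma}\label{lem:swap}
	If $m\le\abs O\le5k$, then at most $(2L+8)k$ swaps, each decreasing $\pen$, lead from $O$ to a finished solution.
\end{lemma}

\begin{proof}
	Let $s=\abs O$.
	Each of our swaps changes a single entry of one open facility.

	\paragraph{Phase 1: Indices.}
	Suppose that some index $i\le s$ is missing.
	Then some open facility has an index larger than $s$ or shares its index with another one.
	Change its index to $i$.
	The new facility was closed, the cover clients are unaffected, and the penalty of the index clients decreases.
	After at most $5k$ such swaps $O$ is reasonable.
	From now on the indices stay distinct, so changing any other entry always yields a facility that was closed.

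	\paragraph{Phase 2: Bits.}
	Flipping a bit affects only control and copy clients, and the control clients contribute $\theta^2\kappa(y)$.
	By Lemma~\ref{lem:control}, at most $3k$ improving swaps lead to $\kappa(y)=0$.
	We keep this $y$, which satisfies $\psi$, for the rest of the proof.

	\paragraph{Phase 3: Labels.}
	Let $u_\ell$ be the number of elements of $U$ not covered by the sets $S(\lambda_\ell)$ of the open facilities.
	Let $D_\ell$ be the number of $A\in[k]$ such that facility $A$ is missing or has $\lambda_\ell\neq(A,y|_A)$.
	Call a slice \emph{free} if it is not the joker of any open facility.
	All copy clients with $\sigma\ne y|_A$ are served through the bits, and none with $\sigma=y|_A$ is.
	So the cover and copy clients of a free slice of layer $\ell$ contribute
	\[ V_\ell=u_\ell+\theta^3(kL+\ell)D_\ell \]
	to the penalty, and those of any other slice contribute nothing.
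	In addition, the copy clients of layer $\ell$ with $j=0$ contribute $\theta^3(kL+\ell)D_\ell<1$.

	Let $r=\max\{k-s,0\}$.
	By Lemma~\ref{lem:sets}, every layer has $D_\ell\ge r$ and $u_\ell\ge r\abs U/k$, and $D_\ell=r$ implies $u_\ell=r\abs U/k$.
	If $D_\ell=r$ for all $\ell$, then $O$ is finished.
	Otherwise, let $\ell^*$ be the layer for which $(u_\ell,D_\ell,\ell)$ is lexicographically largest.
	The preceding facts give $D_{\ell^*}>r$, and so $V_{\ell^*}>0$.
	We claim that $V_{\ell^*}>V_\ell$ for all $\ell\ne\ell^*$.
	This is clear if $u_{\ell^*}>u_\ell$, and also if the two layers agree in both $u$ and $D$.
	In the remaining case $u_{\ell^*}=u_\ell$ and $D_{\ell^*}>D_\ell$, and $D_\ell\le k$ gives
	\[ (kL+\ell^*)D_{\ell^*}>kL(D_\ell+1)\ge(kL+\ell)D_\ell \ . \]

	Suppose that layer $\ell^*$ has a free slice.
	Since $s\ge m$, some open facility has its joker in another layer or shares its joker with another open facility.
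	Move this joker to the free slice.
	We gain $V_{\ell^*}$, and we lose either nothing or some $V_\ell<V_{\ell^*}$.
	After at most $m$ such swaps, layer $\ell^*$ has no free slice.

	Now the labels of layer $\ell^*$ matter only to its copy clients with $j=0$.
	For each $A\le\min\{s,k\}$ with a wrong label in this layer, we change $\lambda_{\ell^*}$ to $(A,y|_A)$.
	Each of these at most $k$ swaps decreases $D_{\ell^*}$ and thereby the penalty.
	Afterwards $D_{\ell^*}=r$, and the labels of all other layers are unchanged.
	Hence $O$ is finished after at most $L$ rounds of at most $2k$ swaps each.
\end{proof}

\begin{lemma}\label{lem:flbenign}
	The MUFL instance $\Phi(B,w)$ is benign.
\end{lemma}

\begin{proof}
	We describe an improving path from an arbitrary solution $O$.

	While $\abs O>5k$, consider for each open facility the clients that it alone serves.
	All penalties sum to less than $H+1$, so for some facility these clients have total penalty less than $(H+1)/(5k)$.
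	Closing it is an improvement, since $2(H+1)/(5k)<f$.

	While $\abs O<m$, the labels of each layer leave at least half of $U$ uncovered.
	As $\psi$ is satisfiable, $k$ of the sets partition $U$.
	Thus, for every layer, some label covers at least $\abs U/(2k)$ new elements.
	Open a facility with these $L$ labels.
	At least $Lm-k\ge Lm/2$ slices are free, so the service cost decreases by at least
	\begin{equation}\label{eq:open}
		2\cdot\frac{Lm}{2}\cdot\frac{\abs U}{2k}=\frac H{2k}>f \ .
	\end{equation}

	Now $m\le\abs O\le5k$, and Lemma~\ref{lem:swap} leads to a finished solution of some size $s$.
	If $s<k$, then we open a facility with index $A=s+1$ whose labels all equal $(A,y|_A)$.
	It covers $\abs U/k$ new elements in every layer, so this is an improvement as in \eqref{eq:open}.
	If $s>k$, then we close facility $s$.
	Only its index client becomes unserved, which costs less than $2<f$.
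	In both cases the solution stays finished, and we repeat until $s=k$.

	The path has length at most $\abs O+O(k)\le\abs F+\abs C$, and it ends in a finished solution of size $k$.
	All these solutions have the same cost.
	This cost is optimal, because we could have started at a global optimum.
\end{proof}

\subsection{$\Psi$ Decodes Approximate Solutions}

\begin{lemma}\label{lem:sound}
	If $\abs O=\beta k$ with $\beta\le5$ and $\Psi(O)$ is not locally optimal, then at least $(e^{-\beta}-2\epsilon)H$ cover clients are not served by $O$.
\end{lemma}

\begin{proof}
	By Lemma~\ref{lem:sets}, the labels of every layer leave at least $(e^{-\beta}-\epsilon)\abs U$ elements uncovered.
	Without jokers, at least $(e^{-\beta}-\epsilon)H$ cover clients would be unserved.
	The jokers serve at most $5k\abs U\le10m\abs U\le\epsilon H$ of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mufl}]
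	Finished solutions of size $k$ cost at most $(1+\rho+\epsilon)H$, by \eqref{eq:cost} and \eqref{eq:base}.
	Suppose that $\abs O=\beta k$ and that $\Psi(O)$ is not locally optimal.
	If $\beta\le5$, then Lemma~\ref{lem:sound} and minimization over $\beta$ give
	\[ \pfl(O)\ \ge\ (1+\rho\beta+2e^{-\beta}-4\epsilon)H\ \ge\ (1+\rho+\rho\ln(2/\rho)-4\epsilon)H \ . \]
	If $\beta>5$, then $\pfl(O)\ge(1+5\rho)H$, which is larger than this bound.
	As $\epsilon\to0$ and $\rho\to\rho_*$, the ratio of the bound to $(1+\rho+\epsilon)H$ tends to $1+\rho_*\ln(2/\rho_*)/(1+\rho_*)=\alpha_*$.
	So, for suitable constants $\epsilon$ and $\rho$, the function $\Psi$ maps every $(\alpha_*-\eta)$-approximate solution to a local optimum.
	The instance is benign by Lemma~\ref{lem:flbenign}.
\end{proof}

\section{$K$-Median and $K$-Means}

The remaining parts of Theorem~\ref{thm:main} are the following two propositions.

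\begin{proposition}\label{prop:metric}
	For every fixed $\eta>0$, it is PLS-hard to approximate benign instances of unweighted metric $K$-Median within $1+2/e-\eta$, of unweighted metric $K$-Means within $1+8/e-\eta$, and of weighted maximum $K$-coverage within $1-1/e+\eta$.
\end{proposition}

\begin{proof}
	Take $C$, $F$, $d$ and $\Psi$ from Section~\ref{sec:fl} and let $K=k$.
	For coverage, a facility covers the clients it serves, and the weights are the penalties.
	All three problems amount to minimizing $\pen$.
	By Lemma~\ref{lem:swap}, every solution has an improving path of length $O(K)$ to a finished solution.
	Finished solutions have a common cost, which must therefore be optimal, so the instances are benign.

	For the two clustering problems the optimum is at most $(1+\epsilon)H$.
	If $\Psi(O)$ is not locally optimal, then $\pen(O)\ge(1/e-2\epsilon)H$ by Lemma~\ref{lem:sound}.
	By \eqref{eq:cost}, the two costs are then at least $(1+2/e-4\epsilon)H$ and $(1+8/e-16\epsilon)H$.
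	The covered weight is at most $(1-1/e+2\epsilon)H+1$, while the optimum covers at least $H$.
	It remains to choose $\epsilon$ small enough.
\end{proof}

\begin{proposition}\label{prop:dkm}
	There is a constant $\delta>0$ such that approximating benign instances of unweighted DKM within $1+\delta$ is PLS-hard.
	This holds even for $n$ distinct points in $O(\log n)$ dimensions whose pairwise distances differ by at most a constant factor.
\end{proposition}

The point set in \cite{brauer17b} is shown there to need linearly many dimensions.
With a bounded ratio between distances, $\Omega(\log n)$ dimensions are necessary by a volume argument.
Without that restriction the dimension still has to grow, since DKM has a PTAS in every fixed dimension \cite{friggstad16}.

\subsection{Constructing $\Phi$}

Let $\epsilon=1/20$.
Call a reasonable set $O\subseteq F$ of size $k$ \emph{regular} if, for every $i\in[k]$, all labels of facility $i$ have the form $(i,\sigma)$ and its joker $(\ell,j)$ satisfies $j\equiv i\pmod m$.
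If we start at a regular solution, then the path in Lemma~\ref{lem:swap} can be kept regular.
Indeed, Phase~1 is empty, and a free slice $(\ell^*,j)$ can be filled by facility $j$, whose joker must then lie in another layer.

A regular solution is determined by the values of $(L+2)k$ \emph{slots}, namely the bit, the $L$ labels and the joker of each facility.
Every slot has $O(1)$ possible values.
An \emph{atom} is a slot together with one of its values.
We define a list of \emph{constraints}, each of which is a set $c$ of atoms with a penalty $\omega_c\in(0,1]$.
\begin{enumerate}
	\item Each cover, control and copy client yields a constraint with the same penalty.
	It consists of the atoms through which a regular solution can serve that client.
	\item Each slot has $2\abs U$ \emph{anchors} with penalty $1$, each consisting of all atoms of the slot.
	\item There are $9\abs U$ empty constraints with penalty $1$.
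\end{enumerate}
Each slice is available to at most two facilities, and each element of $U$ lies in $O(1)$ sets.
Hence all constraints have size at most some constant $\Delta$.
Each atom lies in at most $\abs U$ constraints that come from cover clients.
So the constraints of the first kind containing it have total penalty at most $\abs U+1$.

The DKM instance has $K=(L+2)k+1$.
Its points are the origin and one point for each atom and each constraint.
Their number $n$ satisfies $H\le n=O(H)$.

\subsection{Embedding into $O(\log n)$ Dimensions}

We use codewords as almost orthogonal directions, as is common in hardness proofs for clustering \cite{guruswami03}.
Our penalties are exponentially small, so we cannot tolerate errors in the distances that matter.
We make those distances exact and use the origin to hide all others.

By \cite{naor93}, we can construct in polynomial time $n$ vectors in $\{-1,1\}^{D'}$, where $D'=O(\log n)$, whose pairwise inner products have absolute value at most $D'/(8\Delta)$.
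From now on we divide all inner products by $D'$, which only scales the cost.
Give every atom $a$ and every constraint $c$ its own such unit vector, $v_a$ or $v_c$.

For a constraint $c$, define $q_c=\sum_{a\in c}x_av_a$ by the linear system
\[ \sca{q_c}{v_a}=\frac{1+\omega_c}2\qquad\text{for all }a\in c \ . \]
For an empty constraint, $q_c=0$.
The matrix of the system has unit diagonal, and the other entries of each row sum to at most $1/8$ in absolute value.
So there is a unique solution, it is rational, and $\abs{x_a}\le2$.
It follows that $\norm{q_c}^2\le2\Delta$ and that $\abs{\sca{q_c}{v_a}}\le1/4$ for all $a\notin c$.
Our points in $\R^{2D'}$ are
\[ 0 \ ,\qquad p_a=(v_a,0) \ ,\qquad p_c=(q_c,4\Delta v_c) \ . \]
All squared norms are at most $R=16\Delta^2+2\Delta$.
Since $\abs U\ge k^2$ and $M$ is large, we have $\abs U>K+R+2$.
We measure the use of a center $o$ to a point $p$ relative to the origin, by the \emph{saving}
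\[ \sav(p,o)=\norm p^2-\norm{p-o}^2=2\sca po-\norm o^2 \ . \]
Thus $\pkm(O)=\sum_p\norm p^2-\sum_p\max_{o\in O}\sav(p,o)$.

\begin{lemma}\label{lem:sav}
	We have $\sav(p,0)=0$, $\sav(p,p)=\norm p^2$, and $\sav(p_c,p_a)=\omega_c$ if $a\in c$.
	In all other cases $\sav(p,o)\le-1/2$.
\end{lemma}

\begin{proof}
	The three equations hold by construction.
	In the other cases, if $o$ is an atom point, then $\sca po\le1/4$ and $\norm o^2=1$.
	If $o$ is a constraint point, then $\sca po\le2\Delta+16\Delta^2/(8\Delta)=4\Delta$ and $\norm o^2\ge16\Delta^2$.
\end{proof}

In particular, the $n$ points are distinct and their squared distances lie in $[1/2,4R]$.

\subsection{Correctness of the Reduction}

Call a DKM solution \emph{reasonable} if it consists of the origin and one atom point for each slot.
Reasonable solutions $O$ correspond bijectively to regular solutions $\hat O\subseteq F$, and changing the value of one slot is a single swap.

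\begin{lemma}\label{lem:dkmcost}
	The difference $\pkm(O)-\pen(\hat O)$ is the same for all reasonable $O$.
\end{lemma}

\begin{proof}
	By Lemma~\ref{lem:sav}, the $K-1$ open atom points save $1$ each, while the origin and the other atom points save $0$.
	A constraint point saves $\omega_c$ if one of its atoms is open, and $0$ otherwise.
	The savings of anchors and empty constraints do not depend on $O$, and neither does the penalty of the index clients in $\hat O$.
\end{proof}

\begin{lemma}\label{lem:round}
	From every DKM solution, at most $K$ improving swaps lead to a reasonable solution.
	They can be found in polynomial time.
\end{lemma}

\begin{proof}
	If the origin is open, then closing another center $o$ costs at most $\sum_p\max\{0,\sav(p,o)\}$.
	This is at most $R$ for a constraint point and at most $3\abs U+2$ for an atom point.
	If another atom of the same slot stays open, then the anchors lose nothing, and closing the atom point costs at most $\abs U+2$.

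	\paragraph{Case 1: The origin is closed.}
	At least $9\abs U-K\ge8\abs U$ points of empty constraints are not centers, and each of them gains at least $1/2$ when we open the origin.
	Since $4\abs U>3\abs U+2>R$, swapping any center for the origin is an improvement.

	\paragraph{Case 2: The origin is open and some slot has no open atom.}
	There are as many slots as centers other than the origin.
	So a constraint point is open, or two atoms of one slot are open.
	Closing such a point costs at most $\abs U+2$.
	Opening an atom of the empty slot gains $1$ at each of its anchors that is not a center, hence at least $2\abs U-K>\abs U+2$ in total.
	This swap is improving and reduces the number of empty slots.

	If neither case applies, then the solution is reasonable.
	Case~1 occurs at most once, and Case~2 at most $K-1$ times.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dkm}]
	Combine Lemma~\ref{lem:round}, Lemma~\ref{lem:dkmcost} and the regular version of Lemma~\ref{lem:swap}.
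	Every solution has an improving path of length $O(k)\le n$ to a reasonable solution $O$ for which $\hat O$ is finished.
	These solutions have a common cost $\mathrm{opt}$, so the instance is benign.
	Since they contain the origin, $\mathrm{opt}\le Rn=O(H)$.

	To decode a solution $O$, compute a reasonable $O'$ with $\pkm(O')\le\pkm(O)$ by Lemma~\ref{lem:round}, and apply the function $\Psi$ of Section~\ref{sec:fl} to $\hat O'$.
	If the result is not locally optimal, then $\hat O'$ leaves at least $(1/e-1/10)H>H/4$ cover clients unserved, by Lemma~\ref{lem:sound}.
	It has the same unserved index clients as a finished solution.
	Hence $\pkm(O)>\mathrm{opt}+H/4\ge(1+\delta)\,\mathrm{opt}$ for a constant $\delta>0$.
\end{proof}

\section{Open Problems}

For facility location, $K$-Median and coverage, knowing that single-swap is exact does not lower the known thresholds of polynomial-time approximation, unless $\mathrm{PLS}=\mathrm{FP}$.
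For Euclidean DKM we only obtain a small constant, since the anchors and the private directions dilute the gap.
It is open whether benign Euclidean instances are as hard to approximate as unrestricted ones.
Our instances also have many optimal solutions, and they depend on exponentially small differences between distances.
It would be interesting to know how much of the hardness remains if the local optimum is required to be unique.

\end{document}
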